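# THE COMPUTATIONAL THRESHOLD FOR INTEGRATING SMALL HIGH-DIMENSIONAL STRATA, UNDER A PLANTED CLIQUE CONJECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Integrative analysis pools many small strata, whose regression coefficients fall into $K$ unknown groups, in order to match an oracle who knows the groups. We determine how much data this takes in polynomial time, up to logarithmic factors and assuming the $k$-part bipartite planted clique conjecture. Let $s$ be the sparsity, $p$ the dimension, $\tau$ the signal-to-noise ratio, and $n_m$ the stratum sizes. The deciding quantity is the number of within-stratum pairs, $Q=\sum_m n_m^2$. For balanced groups, the threshold is $Q\asymp K^2s^2/\tau^2$. Ignoring logarithms, we prove the following: (i) above the threshold, a new algorithm recovers all groups when $K\lesssim n_m\tau\le s$, for unknown, stratum-specific, well-conditioned sub-Gaussian designs; (ii) below it, no polynomial-time method succeeds over this class when $n_m\tau\ll s$, $\tau\le1/2$, $p\gg K^2s^2$, and the problem sizes, including the number of strata per group, are polynomially related; and (iii) exhaustive search needs only the oracle sample size $Ks/\tau$ when $n_m\tau\gtrsim 1$ and the coefficient norms are comparable to their separation. Thus, in this range, strata of size $T$ force efficient methods to use $Ks/(T\tau)$ times the oracle sample size. For two groups and small $T\tau^2$, the lower bound holds even with standard Gaussian covariates.

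*Key words and phrases:* Average-case reduction, heterogeneity, high dimensionality, integrative analysis, $K$-regression, oracle property, statistical–computational gap.

## 1. Introduction

Economic and social data usually arrive in strata, such as firms, regions, or cells of a cross-classification. A single regression ignores the differences between strata. Separate regressions fail when each stratum has few observations and many covariates. A common compromise assumes that the strata fall into latent groups with shared coefficients (Bonhomme and Manresa (2015); Su, Shi and Phillips (2016)).

Huang et al. (2023) developed this idea for sparse high-dimensional models under the name $K$-regression. They sought a fast method that borrows strength across very small strata and behaves as if the groups were known. However, their Condition (C5) requires the smallest stratum size, multiplied by the squared separation, to dominate $q_{\mathcal K}\log n$. Here $q_{\mathcal K}\approx Ks$ is the total number of nonzero coefficients. A stratum of that size can essentially be fitted on its own. This leaves the motivating question open: when can a fast method integrate strata that are too small to be analyzed separately?

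Related problems have been studied from three directions. With one observation per stratum, the model is a mixture of sparse regressions. For two symmetric components, efficient methods appear to need a sample size quadratic in $s$. The evidence comes from statistical queries (Fan et al. (2018)), low-degree polynomials (Arpino and Venkataramanan (2023)), and reductions at polynomially small signal-to-noise ratios (Brennan and Bresler (2020); Lou, Bresler and Pananjady (2025)). For sparse Gaussian location mixtures, Löffler, Wein and Bandeira (2022) and Even, Giraud and Verzelen (2025) give algorithms and low-degree evidence for thresholds of a form similar to ours. For regression with strata, Kong et al. (2020) and Jain et al. (2023) give polynomial-time algorithms that need strata of size only about $\sqrt K$. These algorithms require more observations than covariates, and designs that are essentially the same within each group.

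We identify the threshold jointly in the sparsity, the stratum sizes, the signal strength, and the number of groups. Write $\tau$ for the signal-to-noise ratio, and ignore logarithmic factors.

First, the factor $q_{\mathcal K}$ in the stratum size is statistically unnecessary. If the coefficient norms are comparable to their separation, exhaustive search recovers the groups once $n_m\tau\gtrsim1$ and each group has about $s/\tau$ observations.

Second, if $K\lesssim n_m\tau\le s$, a polynomial-time algorithm recovers $K$ balanced groups once $\sum_mn_m^2\gtrsim K^2s^2/\tau^2$. It needs no initial estimate, and every stratum may have its own unknown, well-conditioned sub-Gaussian design.

Third, this condition is necessary under the planted clique conjecture of Brennan and Bresler (2020), in the polynomial regime with $p\gg K^2s^2$, $n_m\tau\ll s$, and $\tau\le 1/2$. For strata of size $T$, efficient methods therefore need $q_{\mathcal K}/(T\tau)$ times the oracle sample size. This is the factor by which the stratum size falls short of Condition (C5) of Huang et al. (2023). For two groups and small $T\tau^2$, we extend the lower bound to standard Gaussian covariates. The extension uses a procedure that turns $O(d)$ samples from a $d$-dimensional law $\mathcal N(0,\Sigma)$ into $d$ samples from approximately $\mathcal N(0,\Sigma^{-1})$.

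Section 2 presents the model and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in Section 5.

## 2. Models and Estimators

### 2.1. The $K$-regression model

Stratum $m=1,\dots,M$ contains $n_m$ observations $(X_{mi},Y_{mi})\in\mathbb R^p\times\mathbb R$, and $n=\sum_mn_m$. An unknown, nonrandom partition $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_K\}$ of the strata determines the coefficients:

$$
Y_{mi}=X_{mi}^\top\beta_m+\epsilon_{mi},\qquad \beta_m=\alpha_k\ \text{ for } m\in\mathcal G_k. \tag{2.1}
$$

The vectors $\alpha_k$ are $s$-sparse, have norm at most $R$, and are at least $\Delta$ apart. The number of ordered within-stratum pairs is

$$
Q=\sum_{m=1}^Mn_m^2,
$$

and each group holds at least a fraction $w$ of these pairs. Thus $K\le1/w$, and $w\asymp1/K$ for balanced groups. A constant $\kappa\ge1$, specified in Section 3.1, measures the regularity of the designs.

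Our target is exact recovery of $\mathcal G$. On the event $\widehat{\mathcal G}=\mathcal G$, any estimator computed from $\widehat{\mathcal G}$ equals its known-group version. This includes the penalized estimator (3.1) of Huang et al. (2023).

### 2.2. Estimator and computation

The algorithm grows a small subspace that nearly contains every $\alpha_k$. Each stratum then estimates its own coefficient inside this subspace, and groups are formed only at the end.

The inputs are $s,w,\Delta,R$, and $\kappa$. The number $K$ is not needed. Set

$$
a=\frac1{20\kappa},\qquad \zeta=\frac{a^2w}{16s},\qquad D=\Big\lceil\frac{96\kappa^4}{a^2w}\Big\rceil,\qquad r_j=R\Big(1-\frac{a^2}{\kappa^4}\Big)^{j/2}.
$$

Let $J$ be the smallest $j$ with $r_j\le\Delta/(10\kappa)$. Split stratum $m$ into $3J+1$ folds of size $h_m=\lfloor n_m/(3J+1)\rfloor$, and put $\pi_m=h_m^2/\sum_{m'}h_{m'}^2$.

**Algorithm 1.** Start from $V_0=\{0\}$ and $H_0=\emptyset$. For $j=0,\dots,J-1$, perform Steps 1–4 with three new folds of each stratum.

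1. *Fit.* On the first fold of stratum $m$, compute the least squares estimator $\theta_m$ over the subspace $V_j$.
2. *Pool.* Let $\widehat g_m$ and $\widehat g_m'$ be the averages of $X_{mi}(Y_{mi}-X_{mi}^\top\theta_m)$ over the other two folds. Form
$$
\widehat S=\frac12\sum_m\pi_m\big(\widehat g_m\widehat g_m'^\top+\widehat g_m'\widehat g_m^\top\big).
$$
3. *Screen.* Set $H_{j+1}=H_j\cup\{i:\widehat S_{ii}\ge\zeta r_j^2\}$.
4. *Enlarge.* Let $U$ be the span of the $D$ leading eigenvectors of the submatrix of $\widehat S$ on $H_{j+1}$, or of all its eigenvectors if there are fewer than $D$. Set $V_{j+1}=V_j+U$.

Finally, repeat Step 1 with $V_J$ on the last fold. Place $m$ and $m'$ in the same group when $\|\theta_m-\theta_{m'}\|\le\Delta/2$.

The algorithm uses only least squares fits and eigendecompositions, so it runs in polynomial time.

**Remark 1.** Step 3 is the diagonal screening of Johnstone and Lu (2009). Products of two independent stratum averages were used by Kong et al. (2020), and for gradients by Jain et al. (2023). Here the designs differ within a group, so its strata do not share a gradient. The proof rests on the fact that, after Step 1, all their gradients are positively correlated with the component of $\alpha_k$ orthogonal to $V_j$.

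## 3. Theoretical Results

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{\psi_2}=\inf\{t:E\exp(\xi^2/t^2)\le2\}$. We consider the following conditions.

(C1) The observations are independent, and identically distributed within each stratum. The eigenvalues of $\Sigma_m=E(X_{mi}X_{mi}^\top)$ lie in $[1/\kappa,\kappa]$, and $\|u^\top X_{mi}\|_{\psi_2}\le\kappa\|u\|$ for all $u$. In addition, $E(X_{mi}\epsilon_{mi})=0$ and $\|\epsilon_{mi}\|_{\psi_2}\le\kappa\sigma$.

(C2) Each $\alpha_k$ has at most $s$ nonzero entries, $\|\alpha_k\|\le R$, and $\|\alpha_k-\alpha_l\|\ge\Delta$ for $k\ne l$, where $0<\Delta\le R$.

(C3) $\sum_{m\in\mathcal G_k}n_m^2\ge wQ$ for every $k$.

Condition (C1) lets the unknown design and error distributions vary across strata, even within a group. Define

$$
\tau=\frac{\Delta^2}{\sigma^2+\Delta^2},\qquad \Lambda=\log(np),\qquad \ell=\log(eR/\Delta),\qquad N_{\min}=\min_k\sum_{m\in\mathcal G_k}n_m .
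$$

Let $n_{\min}$ and $n_{\max}$ be the smallest and largest stratum sizes. In the upper bounds, the constants $c$ and $C$ depend only on $\kappa$.

### 3.2. Oracle property without a computational constraint

**Theorem 1** (Exhaustive search). *Suppose that (C1) and (C2) hold with $R\le\kappa\Delta$. If*

$$
n_{\min}\tau\ge C\Lambda\qquad\text{and}\qquad N_{\min}\tau\ge Cs\Lambda,
$$

*then an exhaustive search recovers $\mathcal G$ with probability at least $1-1/n$.*

The second condition is the usual sample size for estimating a sparse vector to accuracy $\Delta$ when its group is known. The first involves neither $s$ nor $K$. Thus, without a computational constraint, strata can be integrated at the oracle sample size as soon as $n_m\tau$ is logarithmically large.

### 3.3. Oracle property in polynomial time

**Theorem 2** (Efficient integration). *Suppose that (C1)–(C3) hold. There is a constant $C_*=C_*(\kappa)$ such that, if*

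$$
C_*\ell\Big(\frac\ell w+\Lambda\Big)\le n_m\tau\le s\ \ \text{for all } m,\qquad\text{and}\qquad w^2\tau^2Q\ge C_*\ell^2s^2\Lambda^3, \tag{3.1}
$$

*then Algorithm 1 returns $\widehat{\mathcal G}=\mathcal G$ with probability at least $1-1/n$.*

For balanced groups, Theorem 2 lowers the required value of $n_m\tau$ from order $Ks$ in Huang et al. (2023) to order $K$, up to logarithms. Their designs are fixed, whereas ours are random. The dimension enters (3.1) only through $\log p$. When $n_m\tau\asymp s\gtrsim K$, the number of groups can be as large as $\sqrt M$, again up to logarithms.

**Remark 2.** A stratum larger than $s/\tau$ can be cut into pieces of size comparable to $s/\tau$. It then contributes order $n_ms/\tau$ pairs to $Q$.

### 3.4. Computational lower bound

Consider a bipartite graph with $k_1B$ left vertices, divided into $k_1$ known blocks of size $B$, and with $p$ right vertices. Under the null hypothesis, all edges are independent fair coins. Under the alternative, one left vertex is drawn uniformly from each block, $k_2$ right vertices are drawn uniformly, and all edges between the drawn vertices are added.

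(C4) Suppose that $k_1B$ and $p$ are polynomially related, $k_1=o(B)$, and $k_2=o(\sqrt p)$. Then no randomized polynomial-time test has error probabilities that sum to at most $2/3$ for all large instances.

This is the $k$-part bipartite planted clique conjecture (Brennan and Bresler (2020), Conjecture 2.3), which they use for mixtures of sparse regressions. As is customary, reductions may use real arithmetic and Gaussian random numbers.

We consider parameter sequences such that

$$
s\to\infty,\qquad n,\ p,\ 1/\tau\le s^{O(1)},\qquad \tau\le\tfrac12,\qquad n_{\min}\ge\Lambda,\qquad n_{\max}\tau=o(s/\Lambda). \tag{3.2}
$$

The last condition says that no stratum is large enough to be fitted separately. Take $\kappa=8$ and $R=3\Delta$. We call integration *hard* if no randomized polynomial-time algorithm recovers $\mathcal G$ with probability at least $1/2$ in every model satisfying (C1)–(C3), for all large $s$. Below, $c_0>0$ is any fixed number.

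**Theorem 3** (Hardness below the threshold). *Assume (C4) and (3.2). Integration is hard in each of the following cases, even with Gaussian errors and Gaussian designs whose eigenvalues lie in $[1,3/2]$.*

*(i) (Equal sizes.) All strata have size $T$, $K$ is even, $w=1/(2K)$, $M/K\ge s^{c_0}$, $Ks=o(\sqrt p)$, and*

$$
\tau^2Q=o\big(K^2s^2/\Lambda^2\big).
$$

*(ii) (Arbitrary sizes.) We have $w=o(1/\log n)$, $wQ\ge s^{c_0}n_{\max}^2$, $s/w=o(\sqrt p)$, and*

$$
w^2\tau^2Q=o\big(s^2/\Lambda^4\big).
$$

Both parts match the second condition in (3.1) up to logarithmic factors. Under (3.2), the bound on $Q$ in part (i) holds automatically when $K\ge\sqrt M$. Hence, in that setting, $\sqrt M$ groups of small strata cannot be integrated in polynomial time.

**Remark 3.** Estimating the coefficients is no easier. In part (i), if $T\tau\ge C\Lambda$, it is equally hard to output $K$ vectors such that every $\alpha_k$ is within $\Delta/10$ of one of them.

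Substituting $Q=nT$ into Theorems 1–3 gives the following summary.

**Corollary 1** (The price of computation). *Assume (C1)–(C3) and (3.2), with equal sizes $T$, even $K$, $w=1/(2K)$, $\kappa=8$, and $R=3\Delta$. Suppose that $C(K+\Lambda)\le T\tau\le s^{1-c_0}$ and $Ks=o(\sqrt p)$. Put*

$$
n_0=\frac{Ks}{\tau},\qquad \Gamma=\frac{Ks}{T\tau}.
$$

*Exhaustive search recovers $\mathcal G$ with probability tending to one if $n\ge Cn_0\Lambda$. Algorithm 1 does so if $n\ge Cn_0\Gamma\Lambda^3$. Under (C4), integration is hard if $n_0\le n=o(n_0\Gamma/\Lambda^2)$.*

The designs used to prove Theorem 3 have unknown covariance matrices. The next result shows that the barrier persists for the simplest known design.

**Theorem 4** (Standard Gaussian design). *In the setting of Theorem 3(i), let $K=2$, $p\ge s^2\Lambda$, and $T\tau^2\Lambda^4\to0$. Then integration is hard even if $X_{mi}\sim\mathcal N(0,I_p)$ and the errors are independent Gaussian variables with a known common variance.*

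For example, take $T\asymp\log^9s$ and $\tau\asymp\log^{-7}s$. Up to logarithms, exhaustive search then needs $s$ observations, whereas efficient methods need $s^2$. Theorem 4 relies on the following fact.

**Proposition 1** (Gaussian inversion). *There are an absolute constant $C$ and a randomized algorithm, running in time polynomial in $d$, with the following property. For every positive definite $d\times d$ matrix $\Sigma$, it maps $Cd$ independent $\mathcal N(0,\Sigma)$ vectors to $d$ vectors whose joint law is within total variation distance $C/d$ of $\mathcal N(0,\Sigma^{-1})^{\otimes d}$. The algorithm does not know $\Sigma$.*

Brennan and Bresler (2020) introduced the idea of cancelling a positive spike in the design with a negative one obtained by inversion. Their comparison of Wishart and inverse Wishart matrices needs a number of samples cubic in the dimension. Proposition 1 needs only a linear number, and this is what allows strata of polylogarithmic size.

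## 4. Conclusion

For an unrestricted method, the value of a collection of small strata is its number of observations. For a polynomial-time method, in the range studied here and under (C4), it is the number of within-stratum pairs. Doubling the size of every stratum is then worth as much as quadrupling the number of strata. This matters in practice because strata are often formed by slicing or crossing covariates, so their size is partly the analyst's choice.

Three limitations remain. Algorithm 1 requires $n_m\tau\gtrsim K$, and we do not know whether the lower bound is attained below that size. For standard Gaussian designs, our lower bound covers only two groups and small $T\tau^2$. Finally, the constants are not optimized, and we report no numerical experiments.

## 5. Supplementary Material

We use Bernstein's inequality for sub-exponential sums, the standard bounds on nets and sub-Gaussian Gram matrices (Vershynin (2018), Chapters 2 and 4), and the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Auxiliary symbols are local to each proof, except that Section 5.5 continues Section 5.3.

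### 5.1. Proof of Theorem 1

Rescale so that $\Delta=1$, and put $\varepsilon=1/(250\kappa^3)$. Let $\mathcal T$ be an $\varepsilon/(4\kappa^2)$-net of the $s$-sparse vectors of norm at most $\kappa$, consisting of such vectors, with $\log|\mathcal T|\le Cs\Lambda$.

Split each stratum into two halves of size $h_m=\lfloor n_m/2\rfloor$. Let $\widehat g_m(\theta)$ be the first-half average of $X_{mi}(Y_{mi}-X_{mi}^\top\theta)$. Its mean is $g_m(\theta)=\Sigma_m(\beta_m-\theta)$. For a set $\mathcal I$ of strata, put $h_{\mathcal I}=\sum_{m\in\mathcal I}h_m$, and let $\widehat g_{\mathcal I}$ and $g_{\mathcal I}$ be the $h_m$-weighted averages.

Let $N_0=C's\Lambda/\tau$, with $C'$ large. Call $\theta\in\mathcal T$ *admissible* if some $\mathcal I$ with $h_{\mathcal I}\ge N_0$ satisfies

$$
(\theta'-\theta)^\top\widehat g_{\mathcal I}(\theta)\le\varepsilon\qquad\text{for all }\theta'\in\mathcal T .
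$$

The left side averages independent terms with sub-exponential norm at most $C\tau^{-1/2}$. It therefore differs from its mean by more than $\varepsilon/2$ with probability at most $2e^{-2c\tau h_{\mathcal I}}$. Summing over $\theta$, $\theta'$, and $\mathcal I$ gives at most

$$
2|\mathcal T|^2e^{-c\tau N_0}\prod_m(1+e^{-c\tau h_m})\le\frac1{2n}.
$$

We work outside this event. The net point nearest to $\alpha_k$ is then admissible, with $\mathcal I=\mathcal G_k$.

Let $\theta$ be admissible, with witness $\mathcal I$. We apply Maurey's sampling argument. Draw $b=\lceil(8\kappa^3/\varepsilon)^2\rceil$ strata independently from $\mathcal I$, with probabilities $h_m/h_{\mathcal I}$. Since $\|g_m(\theta)\|\le2\kappa^2$, some such tuple has average gradient $\widetilde g(\theta)$ within $\varepsilon/(4\kappa)$ of $g_{\mathcal I}(\theta)$. Hence $(\theta'-\theta)^\top\widetilde g(\theta)\le2\varepsilon$ for all $\theta'\in\mathcal T$. If two admissible vectors share a tuple, then

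$$
\kappa^{-1}\|\theta-\theta'\|^2\le(\theta'-\theta)^\top\{\widetilde g(\theta)-\widetilde g(\theta')\}\le4\varepsilon .
$$

Let $\mathcal L$ be a maximal set of admissible vectors with pairwise distances greater than $2\sqrt{\kappa\varepsilon}$. Then $|\mathcal L|\le M^b$, and every $\alpha_k$ is within $3\sqrt{\kappa\varepsilon}$ of $\mathcal L$.

Let $\theta_m$ minimize the second-half squared loss of stratum $m$ over $\mathcal L$. By Bernstein's inequality, all differences of average losses are within $\varepsilon$ of their means, except with probability $2M^{2b+1}e^{-c\tau n_{\min}}\le1/(2n)$. Thus

$$
\|\theta_m-\beta_m\|^2\le\kappa(9\kappa^2\varepsilon+\varepsilon)\le1/25 .
$$

Joining strata whose estimates are within $1/2$ recovers $\mathcal G$. ∎

### 5.2. Proof of Theorem 2

The constant $C_*$ is chosen last, and the other constants do not depend on it. Put $t_m=h_m\tau$ and $\Omega=\sum_mt_m^2$, so that $\pi_m=t_m^2/\Omega$. Since $J\le C\ell$, (3.1) and (C3) give

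$$
cC_*(JD+\Lambda)\le t_m\le\frac sJ,\qquad \Omega\ge\frac{cC_*s^2\Lambda^3}{w^2},\qquad \sum_{m\in\mathcal G_k}\pi_m\ge\frac w4. \tag{5.1}
$$

In particular, $J/w\le s$ and $h_m\ge\Lambda$. By construction, $\dim V_j\le jD$, and vectors in $V_j$ are supported on $H_j$. We prove by induction that

$$
\max_k\operatorname{dist}(\alpha_k,V_j)\le r_j,\qquad |H_j|\le12\kappa^4j/\zeta . \tag{5.2}
$$

This holds for $j=0$. Condition on the earlier rounds, and rescale the responses so that $r_j=1$. Before rescaling, $r_j\ge c\Delta$. Hence each residual $Y_{mi}-X_{mi}^\top\theta$ with $\|\theta-\beta_m\|\le2\kappa$ has $\psi_2$ norm at most $C\tau^{-1/2}$.

**Step 1: a single stratum.** Fix such a $\theta$ and a subspace $F$ of dimension at most $d$, with projection $P_F$. Let $\widehat g$ be the average of $X_{mi}(Y_{mi}-X_{mi}^\top\theta)$ over a new fold. With probability at least $1-(np)^{-10}$,

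$$
\|P_F(\widehat g-E\widehat g)\|^2\le C(d+\Lambda)/t_m . \tag{5.3}
$$

For $d\le h_m$, this follows from Bernstein's inequality on a net of the unit sphere of $F$. For $d>h_m$, the projected design matrix has norm at most $C\sqrt d$, and the residual vector has norm at most $C\sqrt{h_m/\tau}$. Thus $\|P_F\widehat g\|\le C\sqrt{d/t_m}$. The same bound holds for $\|E\widehat g\|\le2\kappa^2$.

Let $\theta_m^*$ minimize $(\beta_m-\theta)^\top\Sigma_m(\beta_m-\theta)$ over $V_j$. Then $\|\beta_m-\theta_m^*\|\le\kappa$, and $\Sigma_m(\beta_m-\theta_m^*)$ is orthogonal to $V_j$. By (5.1), the sample Gram matrix on $V_j$ has smallest eigenvalue at least $1/(2\kappa)$, with probability at least $1-(np)^{-10}$. Applying (5.3) at $\theta_m^*$ gives

$$
\|\theta_m-\theta_m^*\|\le C\sqrt{(JD+\Lambda)/t_m}\le a/\kappa,\qquad \|\theta_m-\beta_m\|\le2\kappa . \tag{5.4}
$$

**Step 2: the pooled matrix.** Condition also on the $\theta_m$. Put $g_m=\Sigma_m(\beta_m-\theta_m)$ and $S=\sum_m\pi_mg_mg_m^\top$. Then $\|g_m\|\le2\kappa^2$ and $\operatorname{tr}S\le4\kappa^4$.

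We claim that, for each fixed set $\mathcal A$ of at most $d$ coordinates, with probability at least $1-(np)^{-8}$,

$$
\tfrac12S_{\mathcal A}-\lambda_dI\preceq\widehat S_{\mathcal A}\preceq\tfrac32S_{\mathcal A}+\lambda_dI,\qquad
\lambda_d=C\Big\{\sqrt{\frac{d\Lambda}\Omega}+\frac{\Lambda^2(d+\Lambda)s}{J\Omega}\Big\}. \tag{5.5}
$$

Restrict all vectors to $\mathcal A$, and write $\xi_m=\widehat g_m-g_m$ and $\xi_m'=\widehat g_m'-g_m$. These vectors are independent and centered, with covariance at most $CI/t_m$.

Set each of them to zero when (5.3) fails, and then recenter it. By the Cauchy–Schwarz inequality, recentering shifts it by at most $C(np)^{-5}$. When no truncation occurs, this changes $\widehat S_{\mathcal A}$ by at most $C(np)^{-4}$, which is absorbed in $\lambda_d$ because $\Omega\le n^2$. We may therefore assume that

$$
\pi_m\|\xi_m\|^2\le b^2,\qquad \pi_m\|\xi_m'\|^2\le b^2,\qquad b^2=\frac{C(d+\Lambda)s}{J\Omega}.
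$$

Write $\sqrt{\pi_m}\,g_m=S_{\mathcal A}^{1/2}\gamma_m$, where $\sum_m\gamma_m\gamma_m^\top\preceq I$. Define

$$
Z_1=\sum_m\sqrt{\pi_m}\,\gamma_m(\xi_m+\xi_m')^\top,\qquad Z_2=\sum_m\pi_m\xi_m\xi_m'^\top .
$$

The summands of $Z_1$ have norm at most $2b$. Both of its matrix variances are at most $Cb^2$, because $\sum_m\gamma_m\gamma_m^\top\preceq I$ and $\sum_m\|\gamma_m\|^2\le d$. The summands of $Z_2$ have norm at most $b^2$, and its variances are at most $C\sum_m\pi_m^2d/t_m^2=Cd/\Omega$. The matrix Bernstein inequality gives

$$
\|Z_1\|\le Cb\Lambda,\qquad \|Z_2\|\le C\sqrt{d\Lambda/\Omega}+Cb^2\Lambda .
$$

For a unit vector $u$,

$$
|u^\top(\widehat S_{\mathcal A}-S_{\mathcal A})u|\le\|S_{\mathcal A}^{1/2}u\|\,\|Z_1\|+\|Z_2\|\le\tfrac12u^\top S_{\mathcal A}u+\tfrac12\|Z_1\|^2+\|Z_2\| .
$$

This proves (5.5).

Apply (5.5) to every singleton, and to $\overline H=H_j\cup\{i:S_{ii}\ge\zeta/3\}$. The set $\overline H$ is fixed under our conditioning. Its size $d$ is at most $12\kappa^4(j+1)/\zeta\le CJs/w$. By (5.1) and $J/w\le s$, a large $C_*$ gives

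$$
\lambda_1\le\zeta/2,\qquad \lambda_d\le a^2w/32 .
$$

It follows that $H_{j+1}\subseteq\overline H$, which gives the second part of (5.2). It also follows that $S_{ii}\le3\zeta\le a^2w/(4s)$ for $i\notin H_{j+1}$.

**Step 3: contraction.** Fix $k$, and let $v=\alpha_k-P_{V_j}\alpha_k$. We may assume that $1/2<\|v\|\le1$. For $m\in\mathcal G_k$, the vectors $v$ and $\beta_m-\theta_m^*$ differ by an element of $V_j$. Hence

$$
v^\top\Sigma_m(\beta_m-\theta_m^*)=(\beta_m-\theta_m^*)^\top\Sigma_m(\beta_m-\theta_m^*)\ge\|v\|^2/\kappa\ge5a .
$$

By (5.4), $g_m^\top v\ge4a$ for every $m\in\mathcal G_k$.

Write $v=v_1+v_2+v_3$, where $v_1=P_Uv$ and $v_3$ is the part of $v$ outside $H_{j+1}$. Outside $H_{j+1}$, the vector $v$ agrees with $\alpha_k$. Thus $v_3$ is $s$-sparse, and

$$
v_3^\top Sv_3\le\sum_{i\in\operatorname{supp}(v_3)}S_{ii}\le a^2w/4 .
$$

The vector $v_2$ is supported on $H_{j+1}$ and is orthogonal to $U$. If it is nonzero, then (5.5) bounds the $(D+1)$th eigenvalue of $\widehat S_{H_{j+1}}$ by $6\kappa^4/D+\lambda_d$. Using (5.5) again,

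$$
v_2^\top Sv_2\le12\kappa^4/D+4\lambda_d\le a^2w/4 .
$$

Let $\bar g$ be the $\pi$-weighted average of $g_m$ over $\mathcal G_k$. By Jensen's inequality and (5.1), $|\bar g^\top v_2|\le a$ and $|\bar g^\top v_3|\le a$. Therefore $\bar g^\top v_1\ge2a$, so $\|v_1\|\ge a/\kappa^2$. Consequently,

$$
\operatorname{dist}(\alpha_k,V_{j+1})^2\le\|v\|^2-\|v_1\|^2\le1-a^2/\kappa^4 .
$$

This completes the induction.

At $j=J$, (5.4) gives $\|\theta_m-\beta_m\|\le2\kappa r_J\le\Delta/5$ on the original scale. The final grouping is therefore exact. The failure probabilities, summed over rounds, strata, and coordinates, are at most $1/n$. ∎

### 5.3. Proof of Theorem 3

We turn a graph into a stratified data set. The Gaussianization is from Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). The Hadamard rotation is from Brennan and Bresler (2020). We combine them with cyclic shifts that plant all $K$ groups at once.

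**Part (i).** By scaling, we may take $\Delta=\sqrt\tau/3$ and $\sigma=\sqrt{1-\tau}/3$. Let $K'=K/2$ and $\mu=c_1\Lambda^{-1/2}$, where $c_1$ is a small constant. Let $b$ be the largest power of two not exceeding $\mu^2s/(72T\tau)$. By (3.2), $b\to\infty$. Set

$$
B=K'b,\qquad k_1=\lceil\sqrt M+B/\Lambda\rceil,\qquad k_2=K'\lfloor s/2\rfloor .
$$

Since $Q=MT^2$, the assumption on $Q$ says that $M=o(B^2)$. Hence $k_1=o(B)$ and $M=o(k_1B)$. Moreover, $k_2=o(\sqrt p)$, and both $k_1B$ and $p$ lie between fixed positive powers of $s$. Thus (C4) applies.

*Step 1: Gaussian entries.* Let $\phi$ be the standard normal density. In the $k_1B\times p$ adjacency matrix, replace each one by an $\mathcal N(\mu,1)$ draw. Replace each zero by a draw from the density proportional to $\{2\phi(x)-\phi(x-\mu)\}_+$.

The discarded negative part has mass at most $Ce^{-c/\mu^2}$. For small $c_1$, the result is therefore within total variation distance $o(1)$ of

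$$
W=\mu uv^\top+Z .
$$

Here $Z$ is standard Gaussian, and $u$ and $v$ are the indicators of the planted vertices. Under the null hypothesis, $v=0$. With a new standard Gaussian matrix $Z'$, form $W_\pm=(W\pm Z')/\sqrt2$. Given $(u,v)$, these two matrices are independent. Only $W_+$ is used in this proof.

*Step 2: planting the groups.* Divide the columns as equally as possible into $K'$ sets, indexed by $l\in\mathbb Z_{K'}$. Let $v_l$ be the part of $v$ in set $l$. Under the alternative, with probability $1-o(1)$, each $v_l$ has between $s/4$ and $s$ nonzero entries.

Divide each row block into $K'$ sub-blocks of $b$ rows. Within column set $l$, shift the sub-blocks of every block cyclically by $l$ positions. Each sub-block now contains exactly one row with nonzero mean. That mean is $\mu v_l/\sqrt2$ for a single $l$, and every $l$ occurs once in each block.

Multiply each sub-block by an orthogonal $b\times b$ Hadamard matrix. Given $(u,v)$, the rows are then independent and have the form

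$$
\xi\sim\mathcal N(\pm\varrho v_l,I_p),\qquad \varrho^2=\frac{\mu^2}{2b}\ge\frac{36T\tau}s .
$$

All values of $l$ occur equally often.

*Step 3: from a row to a sample.* Let $\delta=\sqrt{\tau/s}$. Given a row $\xi$ and a size $h\le4T$, draw $Y\sim\mathcal N(0,I_h)$. Put $e=Y/\|Y\|$ and $\gamma=\min\{1,\delta\|Y\|/\varrho\}$. With new standard Gaussian $\xi'$ and $G'$, set

$$
X=e\big(\gamma\xi+\sqrt{1-\gamma^2}\,\xi'\big)^\top+(I-ee^\top)G' .
$$

Since $T\ge\Lambda$, we have $\|Y\|^2\le36T$ except with probability $n^{-10}$. Up to this error,

$$
X=Y\omega^\top+G,\qquad \omega=\pm\delta v_l, \tag{5.6}
$$

where $G$ is standard Gaussian and independent of $Y$.

The rows of (5.6) are independent observations from a Gaussian regression. Its design covariance is $I+\omega\omega^\top$, its coefficient is $\omega/(1+\|\omega\|^2)$, and its error variance is $1/(1+\|\omega\|^2)$. Since $\tau/4\le\|\omega\|^2\le\tau$, the coefficient has norm in $[\Delta,3\Delta]$. Distinct coefficients are orthogonal or opposite. Thus (C1) and (C2) hold.

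*Step 4: the test.* Choose $M-3$ rows at random without replacement. From the first, generate $4T$ observations and cut them into four strata. From each other row, generate one stratum. Finally, multiply the responses of each stratum by an independent fair sign $\varsigma_m$.

Run the supposed recovery algorithm. Reject the null hypothesis if it partitions the first four strata exactly as $\varsigma_1,\dots,\varsigma_4$ do.

Under the alternative, Chernoff bounds show that each of the $K$ groups receives $(1+o(1))M/K$ strata, with probability $1-o(1)$. Hence (C3) holds. Two of the first four strata share a group exactly when their signs agree. The test therefore rejects with probability at least $1/2-o(1)$.

Under the null hypothesis, the covariates and responses are independent standard Gaussian variables. The data are thus independent of the signs. At most two of the sixteen sign patterns induce a given partition, so the test rejects with probability at most $1/8+o(1)$.

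The two error probabilities sum to at most $5/8+o(1)$, which contradicts (C4).

**Part (ii).** Sort the strata into dyadic size classes. Some class $\mathcal B$ holds at least a fraction $1/\log_2(2n)$ of $Q$. Let $T$ be its largest size, and let $K$ be the largest even integer not exceeding $1/\{24w\log_2(2n)\}$.

Apply the construction above to $M'=\lfloor|\mathcal B|/2\rfloor$ strata of $\mathcal B$. It requires only that their sizes be at most $T$. Fill all other strata with independent standard Gaussian data, so that they form one more group, with coefficient zero.

With probability $1-o(1)$, every group contains at least $|\mathcal B|/(6K)$ strata of size at least $T/2$. Hence (C3) holds. The assumptions also give $M'/K\ge cs^{c_0}$, $Ks=o(\sqrt p)$, and

$$
\tau^2M'T^2\le4\tau^2Q=o(K^2s^2/\Lambda^2).
$$

The argument of part (i) now applies. ∎

**Proof of Remark 3.** Generate $M+4$ strata, and give the last $M$ to the supposed estimator. Assign each of the first four to the output vector with the smallest residual sum of squares, and use the same test.

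Suppose that the estimator succeeds. The expected squared loss of the correct vector is then smaller than that of any other by at least $(0.9\Delta)^2-1.5(0.1\Delta)^2$. By Bernstein's inequality, all four assignments are correct except with probability $CKe^{-cT\tau}=o(1)$. The null analysis is unchanged. ∎

### 5.4. Proof of Proposition 1

We may assume that $d$ is large. Set

$$
L=102400\,d,\qquad r=400Ld,\qquad \eta=16r/L^2=1/16,\qquad j_0=\lfloor\log_2d\rfloor .
$$

Let $S$ be the sum of the outer products of $L-d$ input vectors. The algorithm outputs the rows of $\Theta S^{-1/2}$, where $\Theta$ is an independent $d\times d$ random matrix. We construct the density of $\Theta$ as a positive approximation to a signed solution. Approximating signed kernels is also the approach of Lou, Bresler and Pananjady (2025) for scalar reductions.

**Step 1: a differential equation.** For a function $h$ of $Z\in\mathbb R^{d\times L}$, define the matrix $(\square h)_{ij}=\sum_l\partial_{il}\partial_{jl}h$. We seek a positive approximate solution of $\square h=-hI$.

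Write $A=ZZ^\top$ and $t_c=\operatorname{tr}A^c$. A *monomial* is a matrix function $A^b\prod_it_{c_i}$, with $c_i\ge1$, and its degree is $b+\sum_ic_i$. Define a degree-preserving linear map by

$$
\mathcal D\Big(A^b\prod_it_{c_i}\Big)=\Big(bA^b+\sum_{u=0}^{b-1}A^ut_{b-u}\Big)\prod_it_{c_i}+2\sum_ic_iA^{b+c_i}\prod_{i'\ne i}t_{c_{i'}} .
$$

Let $F$ be a polynomial in the $t_c$, with gradient $P$ with respect to $A$. Then $\nabla_ZF=2PZ$, and differentiating again gives $\square F=2(L+\mathcal D)P$. Hence

$$
\square e^{-F}=e^{-F}\{4PAP-2(L+\mathcal D)P\}. \tag{5.7}
$$

Let $O$ be uniform among $d\times L$ matrices with orthonormal rows. The function $\varphi(Z)=E\cos\operatorname{tr}(ZO^\top)$ satisfies $\square\varphi=-\varphi I$. It is invariant under left and right orthogonal transformations. Near zero, we can therefore write $-\log\varphi=\sum_{j\ge0}F_j$, where $F_j$ is a polynomial in the $t_c$, homogeneous of degree $j+1$ in $A$. By (5.7), the gradients $P_j$ of the $F_j$ satisfy

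$$
P_0=\frac I{2L},\qquad (L+\mathcal D)P_j=2\sum_{u+u'=j-1}P_uAP_{u'} . \tag{5.8}
$$

Monomials of degree less than $d$ are linearly independent. Indeed, for diagonal $A$, the functions $A_{11},t_1,\dots,t_{d-1}$ are algebraically independent. Thus (5.8) holds coefficientwise for $j\le j_0$.

Give a monomial the weight $(2r)^b\prod_i(dr^{c_i})$, and let $|P|$ be the weighted sum of the absolute coefficients of $P$. This norm is submultiplicative, and $\|P(A)\|\le|P|$ when $\|A\|\le r$. On a monomial of degree at most $j_0$, the map $\mathcal D$ multiplies the norm by at most

$$
b+d\sum_{u<b}2^{u-b}+\frac2d\sum_ic_i2^{c_i}\le d+3j_0\le3d .
$$

Hence $(L+\mathcal D)^{-1}$ has norm at most $2/L$ in these degrees. It follows that $|P_j|\le(8r/L)\sum_{u+u'=j-1}|P_u||P_{u'}|$. Since the $j$th Catalan number is at most $4^j$,

$$
|P_j|\le\eta^j/(2L),\qquad j\le j_0 . \tag{5.9}
$$

There are $O(d)$ monomials of degree at most $j_0$. Thus (5.8) and $F_j=\operatorname{tr}(AP_j)/(j+1)$ determine $F=\sum_{j\le j_0}F_j$ in polynomial time. For this $F$, and for $\|A\|\le r$, (5.7)–(5.9) give

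$$
\big\|e^F\square e^{-F}+I\big\|=4\Big\|\sum_{u,u'\le j_0,\ u+u'\ge j_0}P_uAP_{u'}\Big\|\le Cd^{-3}. \tag{5.10}
$$

**Step 2: sampling $\Theta$.** Let $\Phi(\Theta)=F(\Theta\Theta^\top)$. Let $\nu_0$ be the density proportional to $e^{-\Phi}$ on the convex set $\{\Theta\in\mathbb R^{d\times d}:\|\Theta\|^2\le r\}$. We have

$$
\nabla\Phi=\Theta/L+2\sum_{1\le j\le j_0}P_j(\Theta\Theta^\top)\Theta .
$$

On this set, a monomial of degree $j$ multiplied by $\Theta$ is Lipschitz in the Frobenius norm, with constant at most $2j+1$ times its weight. To see this, differentiate each factor. The matrix factors contribute $2b+1$. Each trace contributes $2c_i$, because $\|\nabla t_c\|_F\le2c\sqrt d\,r^{c-1/2}$ and $\|A^b\Theta\|_F\le\sqrt d\,r^{b+1/2}$. Hence

$$
\|\nabla^2\Phi-I/L\|\le L^{-1}\sum_{j\ge1}(2j+1)\eta^j\le1/(2L).
$$

Thus $\nu_0$ is log-concave. Its support contains a Frobenius ball of radius $\sqrt r$ and lies in one of radius $\sqrt{dr}$, and $\Phi$ is polynomially bounded there. It can therefore be sampled to total variation accuracy $1/d$ in polynomial time (Lovász and Vempala (2007)). The algorithm draws $\Theta$ in this way.

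The density $\nu_0$ is symmetric and strongly log-concave with parameter $1/(2L)$. Therefore, $\nu_0(x^\top\Theta y>t)\le e^{-t^2/(4L)}$ for unit vectors $x$ and $y$ (Ledoux (2001)). Taking $1/4$-nets for $x$ and $y$ gives

$$
\nu_0\big(\|\Theta\|^2>r/4\big)\le9^{2d}e^{-r/(64L)}\le e^{-d}. \tag{5.11}
$$

**Step 3: smoothing the boundary.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Put

$$
f(A)=\chi\{\operatorname{tr}(A/r)^{j_0+1}\}\,e^{-F(A)} .
$$

The cutoff equals one when $\|A\|\le r/4$, and it vanishes when $\|A\|\ge r$. By (5.11), the probability density $\nu(\Theta)=c_\nu f(\Theta\Theta^\top)$ is within $2e^{-d}$ of $\nu_0$. We may therefore analyze $\Theta\sim\nu$.

The function $h(Z)=f(ZZ^\top)$ is smooth and compactly supported. By right invariance, $\square h+hI=\Psi(ZZ^\top)$ for a matrix function $\Psi$. The first two derivatives of the cutoff and of $F$ are polynomially bounded on the support. Thus (5.10) gives

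$$
\|\Psi(A)\|\le e^{-F(A)}\big[Cd^{-3}\,1\{\|A\|\le r\}+d^C\,1\{r/4<\|A\|\le r\}\big].
$$

Together with (5.11), this yields

$$
c_\nu\int\|\Psi(\Theta\Theta^\top)\|\,d\Theta\le Cd^{-3}. \tag{5.12}
$$

**Step 4: the law of the output.** Write $S=\Sigma^{1/2}S_0\Sigma^{1/2}$, where $S_0$ is standard Wishart with $L-d$ degrees of freedom. By a change of variables, $\Theta S^{-1/2}\Sigma^{1/2}$ has density

$$
q(x)=c_\nu E\{\det(S_0)^{d/2}f(xS_0x^\top)\},
$$

which does not depend on $\Sigma$. It suffices to show that $q$ is close to the standard Gaussian density $\gamma$ on $\mathbb R^{d\times d}$.

Tilting by $\det(S_0)^{d/2}$ raises the degrees of freedom to $L$. Hence $q(x)=c'Eh(xG)$, where $G$ is a standard Gaussian $d\times L$ matrix. Gaussian integration by parts gives $\nabla q(x)=c'E\{(\square h)(xG)\}x$. Undoing the tilt,

$$
\nabla q(x)+xq(x)=c_\nu E\{\det(S_0)^{d/2}\Psi(xS_0x^\top)\}\,x .
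$$

Substitute $\Theta=xS_0^{1/2}$. On the support of $\Psi$,

$$
E\|\Theta S_0^{-1/2}\|_F^2=\frac{\|\Theta\|_F^2}{L-2d-1}\le Cd^2 .
$$

By (5.12), $\int\|\nabla q+xq\|_F\,dx\le Cd^{-2}$.

The Gaussian $L^1$ Poincaré inequality (Pisier (1986)) states that $E_\gamma|g-E_\gamma g|\le\sqrt{\pi/2}\,E_\gamma\|\nabla g\|_F$ for smooth integrable $g$. Taking $g=q/\gamma$ gives $\int|q-\gamma|\le Cd^{-2}$. Adding the sampling error completes the proof. ∎

### 5.5. Proof of Theorem 4

Use the construction of Section 5.3 with $K'=1$, $k_2=s$, and $p_0=\lceil s^2\Lambda\rceil$ right vertices. The remaining $p-p_0$ covariates are independent standard Gaussian variables. Put $\bar u=u/\sqrt{k_1}$ and $\bar v=v/\sqrt s$.

From $W_+$, we obtain responses and covariates $X^{(1)}$ that satisfy (5.6) with $\omega=\pm\sqrt\tau\,\bar v$. The unused matrix is

$$
W_-=\lambda\bar u\bar v^\top+Z_-,\qquad \lambda^2=\mu^2k_1s/2\asymp k_1bT\tau .
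$$

Let $d=\max(n,p_0)$ and $N=\max(k_1b,Cd)$, with $C$ as in Proposition 1. We claim that $\tau N=o(\lambda^2)$, that is, $N=o(k_1bT)$. This holds because $T\to\infty$, $n=MT=o(k_1bT)$, and

$$
\frac{p_0}{k_1bT}\le\frac{p_0\Lambda}{b^2T}\le CT\tau^2\Lambda^4\to0 .
$$

We next apply the random rotation of Brennan and Bresler (2019). Pad $W_-$ with standard Gaussian entries to size $N\times d$. Draw a uniform orthogonal $N\times N$ matrix $O$, a variable $\rho^2\sim\chi^2_N$, and a standard Gaussian matrix $Z''$. Put $\vartheta=\tau/(1-\tau)$ and $\gamma=\sqrt\vartheta\,\rho/\lambda$. By the claim, $\gamma\le1$ with probability $1-o(1)$.

The vector $\rho O\bar u$ is standard Gaussian. Thus, up to total variation error $o(1)$, the matrix

$$
\gamma OW_-+\sqrt{1-\gamma^2}\,Z''
$$

has independent $\mathcal N(0,I+\vartheta\bar v\bar v^\top)$ rows. Apply Proposition 1, and keep the first $n$ rows and $p_0$ columns. This gives, up to error $o(1)$, a matrix $X^{(2)}$ with independent $\mathcal N(0,I-\tau\bar v\bar v^\top)$ rows. Given $(u,v)$, it is independent of everything generated from $W_+$.

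Use the covariates $(X^{(1)}+X^{(2)})/\sqrt2$. Given the group labels, each observation is jointly Gaussian, and its design covariance is

$$
\tfrac12(I+\tau\bar v\bar v^\top)+\tfrac12(I-\tau\bar v\bar v^\top)=I .
$$

Its coefficient is $\pm\sqrt{\tau/2}\,\bar v$, and its error is independent of the covariates, with variance $1-\tau/2$. Conditions (C1)–(C3) hold as before. Under the null hypothesis, all the data are independent standard Gaussian variables, up to error $o(1)$. The test in Step 4 of Section 5.3 again contradicts (C4). ∎
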